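# Which laws can the elements of a matrix model have?

Claude

*Autonomous unpublished manuscript*

## Abstract

**The law of a diagonal element of a matrix drawn from $e^{-\mathrm{tr}\,V(A)}$ is the annealed density of states of a spherical spin model. We ask which laws can be produced by choosing the potential. We first show that for real and Hermitian matrices, at every size $N$ and for every potential, the annealed average factorizes exactly into $N-1$ quenched charges and one annealed charge. In the second part we let $N\to\infty$, with $V$ depending arbitrarily on $N$. Every limit law of a diagonal element is then infinitely divisible. The Hermitian limits are exactly the weakly bell-shaped laws, and the real limits include all extended generalized gamma convolutions. For quaternion matrices infinite divisibility fails, and non-Gaussian potentials can have exactly Gaussian diagonal elements.**

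## 1 Introduction

Suppose that an $N\times N$ matrix is drawn from a matrix model $\mathcal P(A)\propto e^{-\mathrm{tr}\,V(A)}$, and that we are shown only the statistics of one element. What could we see, and what would it tell us about $V$? Rotational invariance alone does not restrict the law of $A_{11}$, since $A$ could be a random multiple of the identity. In a matrix model we have a whole function to adjust, afresh for each $N$, and only one function to match. One might expect that anything is again possible.

The question comes from the work of Foini and Kurchan [1], who identified the law of $A_{11}$ with an annealed average of the spherical spin glass. At their large-$N$ saddle point the bulk of the spectrum behaves as if it were quenched, and at most one eigenvalue adapts to the spins. They made this explicit for the Gaussian potential and left the general case for further study. We find an exact counterpart of this picture for arbitrary potentials, and it restricts the possible laws severely:

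- For real and Hermitian models, every limit law of $A_{11}$ is infinitely divisible, with a completely monotone Lévy density on each half-line. Limit laws of $A_{12}$ are also infinitely divisible if $A_{11}$ stays tight.
- The Hermitian limits of $A_{11}$ are exactly the weakly bell-shaped laws. At fixed $N$, the law of $A_{11}$ determines a finite potential up to a constant.
- The real limits form a different class. It contains every limit of linear combinations of independent gamma variables, and in particular every stable law.
- For quaternion models, both infinite divisibility and uniqueness of the potential fail.

Earlier work starts from a given ensemble. Large deviations are governed by spherical integrals [2] and sum rules [3]. For deterministic spectra, the limit laws were classified by Olshanski and Vershik [4], and by Assiotis and Najnudel [5] for all symmetry classes. Random spectra give mixtures of these laws, and mixing destroys infinite divisibility in general. The mixing measure has been studied for special potentials [6,7], whereas here the potential is unrestricted. It is also known that the joint law of *all* diagonal elements determines a unitarily invariant ensemble, see [8].

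Our Hermitian calculation combines Okounkov's spline formula for $A_{11}$, see [9], with the computation of the average inverse characteristic polynomial [10]. It then meets the theory of bell-shaped functions of Kwaśnicki and Simon [11,12]. The measure $\nu$ below appears, without matrices, in their proof, which builds on an idea of Hirschman. The real case, which is the one treated in [1], involves half-integer powers of determinants and needs a different method. We use a theorem of Purbhoo on stable polynomials [13]. For a single eigenvalue, our infinite divisibility statement reduces to the Goldie–Steutel theorem on exponential mixtures [14].

The first part (Section 2) treats finite $N$, and the second (Section 3) treats limit laws. The precise conclusions, labelled (A)–(H), follow the arguments that prove them.

## 2 Annealed averages at finite $N$

### 2.1 Matrix models and spherical spins

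We put $\theta=\frac12,1,2$ for real symmetric, Hermitian and quaternion self-dual matrices. A *weight* for size $N$ is a finite positive measure $w$ on $\mathbb R$, with at least $N$ points in its support and a finite moment of order $2\theta(N-1)$. Its model is $A=U\,\mathrm{diag}(\lambda)\,U^\dagger$, where $U$ is Haar distributed and independent of the eigenvalues, whose law is
$$
\frac1{Z_N}|\Delta(\lambda)|^{2\theta}\prod_{i=1}^Nw(d\lambda_i),\qquad \Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i). \tag{1}
$$
We denote averages over (1) by $\langle\cdot\rangle_N$. Every normalizable $e^{-\mathrm{tr}\,V(A)}$, with $V$ measurable and possibly taking the value $+\infty$, corresponds to the weight $e^{-V}dx$. The integrability conditions hold because, by Fubini's theorem, $\int\prod_{j<N}|x-\lambda_j|^{2\theta}w(dx)$ is finite for two disjoint sets of $\lambda_j$.

Two operations will be useful.

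*Approximation.* At fixed $N$, general weights, finitely supported weights and polynomial potentials give laws (1) with the same weak closure. Indeed, we may restrict $w$ to a large interval $[-\ell,\ell]$, on which (1) is weakly continuous in $w$. There, finitely supported measures are dense, and so are the measures $e^{-V}dx$ with $V$ polynomial. The walls at $\pm\ell$ are recovered by adding $(x/\ell)^{2j}$ to $V$ and letting $j\to\infty$.

*Freezing.* Let $w$ be finitely supported, and let $x_1,\dots,x_r$ be distinct points outside its support. Take $n+r$ eigenvalues with the weight $\prod_j|x-x_j|^{-2\theta}w+\Lambda\sum_j\delta_{x_j}$. As $\Lambda\to\infty$, $r$ of them freeze at the $x_j$, and the others follow the model of size $n$ with weight $w$.

The first row of $U$ plays the role of the spherical spin. Its squared moduli are $\gamma_i/\Gamma$, where the $\gamma_i$ are independent gamma variables of shape $\theta$, and $\Gamma=\sum_i\gamma_i$ is independent of these ratios. Thus
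$$
X:=\Gamma A_{11}=\sum_i\gamma_i\lambda_i . \tag{2}
$$
For $\mathrm{Im}\,z>0$ we define, with principal powers,
$$
F(z)=\Big\langle\prod_{i=1}^N(z-\lambda_i)^{-\theta}\Big\rangle_N,\qquad Q(z)=\Big\langle\prod_{i=1}^{N-1}(z-\lambda_i)^{\theta}\Big\rangle_{N-1}.
$$
The function $F$ is the annealed partition function at fixed Lagrange multiplier $z$. Integrating over the $\gamma_i$ gives
$$
\mathbb E e^{itX}=z^{N\theta}F(z),\qquad z=1/(it),\quad t<0. \tag{3}
$$

### 2.2 Hermitian models: one annealed eigenvalue

We begin with the simplest case, $\theta=1$, and put $n=N-1\ge1$. The spin weights $\gamma_i/\Gamma$ are then uniform on the simplex. Let $\psi$ have a bounded continuous $n$-th derivative. The Hermite–Genocchi formula expresses the spin average as a divided difference:
$$
\mathbb E\big[\psi^{(n)}(A_{11})\,\big|\,\lambda\big]=n!\,\psi[\lambda_1,\dots,\lambda_N]=n!\sum_i\frac{\psi(\lambda_i)}{\prod_{j\ne i}(\lambda_i-\lambda_j)}. \tag{4}
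$$
By Heine's formula [15], $Q$ is the monic orthogonal polynomial $p$ of degree $n$ for $w$, and $h:=\int p^2dw=Z_N/(NZ_{N-1})$. Averaging (4) term by term therefore gives
$$
\mathbb E\,\psi^{(n)}(A_{11})=\frac{n!}{h}\int\psi\,p\,dw. \tag{5}
$$
Let $x_1,\dots,x_n$ be the zeros of $p$. Then $\psi[x_1,\dots,x_n,x]=(\psi(x)-\psi_0(x))/p(x)$, where $\psi_0$ is a polynomial of degree less than $n$. Multiply by $n!$ and integrate against $\nu=p^2w/h$. By orthogonality the result is again the right side of (5). We conclude:

**(A)** *In every Hermitian model, $A_{11}$ has the same law as if $N-1$ eigenvalues were quenched at the zeros of $p$ and the last one were drawn from $\nu$.*

By (2), (3) and analytic continuation, this also reads $F(z)=p(z)^{-1}\int\nu(dx)/(z-x)$.

### 2.3 Recovering the potential from one element

For the density $f$ of $A_{11}$, Eq. (5) is a Rodrigues formula, valid in the sense of distributions:
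$$
f^{(n)}=(-1)^n\frac{n!}{h}\,p\,w. \tag{6}
$$
Hence $f^{(n)}$ changes sign at most $n$ times. It changes sign at least $n$ times, since it is nonzero and orthogonal to all polynomials of degree less than $n$.

Conversely, let $f\in C^N(\mathbb R)$ be a probability density whose $n$-th derivative changes sign exactly $n$ times. Choose points $x_1<\dots<x_n$ where the changes occur, and set
$$
p(x)=\prod_j(x-x_j),\qquad w(dx)=\frac{(-1)^nf^{(n)}(x)}{p(x)}\,dx. \tag{7}
$$
This density is locally bounded and has constant sign. Near $\pm\infty$ the functions $f^{(n-1)},\dots,f$ are monotone, and they tend to zero because $f$ is integrable. Repeated integration from $+\infty$, using Tonelli's theorem on the tail, gives the absolutely convergent formula
$$
\int_x^\infty f=\int_x^\infty\frac{(x-y)^n}{n!}f^{(n)}(y)\,dy .
$$
The same formula holds on $(-\infty,x)$. Adding the two, we find $\int(y-x)^np(y)\,w(dy)=n!$ for every $x$. Comparing powers of $x$ shows that $p$ is orthogonal to lower degrees and that $\int p^2dw=n!$. So $w$ is a weight, with orthogonal polynomial $p$. By (6), the density of its diagonal element differs from $f$ by an integrable polynomial, which must vanish.

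Finally, suppose that $V$ is finite exactly on an interval, possibly $\mathbb R$. The zeros of $p$ are simple and lie inside that interval. If another potential $\tilde V$ gives the same law, then (6) yields $\tilde p\,e^{-\tilde V}=c\,p\,e^{-V}$ with $c>0$. Thus $\tilde p$ changes sign at every zero of $p$, and $\tilde p=p$.

**(B)** *A probability density $f\in C^N(\mathbb R)$ is the law of $A_{11}$ in a Hermitian model of size $N$ if and only if $f^{(N-1)}$ changes sign exactly $N-1$ times. A weight is then given by (7). A potential that is finite exactly on an interval is determined by the law of $A_{11}$, up to an additive constant and null sets.*

### 2.4 Real models: the solution in terms of complex weights

For $\theta=\frac12$ there is no partial fraction expansion like (4). We study instead how the partition function depends on the weight. Let $w$ have finite support $Y$, whose points we call sites. For $n\le|Y|$ put
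$$
P_n(u)=\sum_{S\subset Y,\ |S|=n}|\Delta(S)|^{2\theta}\prod_{y\in S}u_y .
$$
Purbhoo's theorem [13, Theorem 1.1] concerns a full-rank matrix whose maximal minors $d_S$ are all nonnegative. It states that $\sum_Sd_S\prod_{y\in S}u_y\ne0$ whenever all $\mathrm{Im}\,u_y>0$. We apply it to the Vandermonde matrix of the ordered sites. By homogeneity,
$$
P_n(u)\neq0\ \text{ if all }u_y\text{ lie in one open half-plane bounded by a line through }0. \tag{8}
$$
The same holds for $\theta=1$ [16]. In that case $P_n(u)=\det(\sum_yu_yy^{j+k})_{0\le j,k<n}$, and the matrix has positive definite imaginary part when all $\mathrm{Im}\,u_y>0$.

Let $C$ be a closed convex sector with vertex $0$ and opening less than $\pi$, and let all $u_y\in C\setminus\{0\}$. For $\theta=\frac12$, $y\in Y$ and real $x\notin Y$, we claim that
$$
\frac{\partial_{u_y}P_n(u)}{P_n(u)}\in\overline C,\qquad \frac{P_{n-1}\big((|x-y|u_y)_y\big)}{P_n(u)}\in\overline C, \tag{9}
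$$
where the bar means complex conjugation. Call either ratio $\rho$. Adding $v$ to $u_y$, or adding a site $x$ with weight $v$, multiplies $P_n$ by $1+v\rho$. If $v\notin-C$, then $v$ and $C\setminus\{0\}$ lie in a common open half-plane, so $1+v\rho\ne0$ by (8). Hence $\rho=0$ or $1/\rho\in C$, which proves (9).

We first apply this to $Q$. The numbers $u_y=w_y(z-y)^{1/2}$ lie in the first quadrant, and
$$
\frac{Q'(z)}{Q(z)}=\frac12\sum_yw_y\,(z-y)^{-1/2}\;\frac{\partial_{u_y}P_{N-1}(u)}{P_{N-1}(u)} .
$$
Each term is a product of two numbers in the fourth quadrant. Thus $Q\neq0$ and $\mathrm{Im}\,Q'/Q\le0$ in the upper half-plane.

Next take $x\in\mathbb R\setminus Y$ and $u_y=w_y(x+i0-y)^{-1/2}$, which lies in the closed fourth quadrant. Then $P_N(u)$ is a positive multiple of $F(x+i0)$. Moreover
$$
|x-y|\,u_y=w_y\,\overline{(x+i0-y)^{1/2}},
$$
so the second ratio in (9) is a positive multiple of $\overline Q/F$. It follows that $FQ$ has its boundary values in the closed fourth quadrant.

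The same is true inside the half-plane. Indeed, $\mathrm{Re}\,FQ$ and $-\mathrm{Im}\,FQ$ are harmonic, vanish at infinity, and are $O(|z-y|^{-1/2})$ at the sites. Add to either of them $\varepsilon\sum_y\mathrm{Re}\,[-i(z-y)]^{-3/4}$, apply the minimum principle, and let $\varepsilon\to0$. Consequently $\mathrm{Im}\,(FQ)^2\le0$.

A general weight has finitely supported approximations for which $F$ and $Q$ converge locally uniformly. Both conclusions pass to the limit, and $Q$ remains zero-free by Hurwitz's theorem. As $z\to i\infty$, dominated convergence gives $2zQ'/Q\to N-1$ and $z(FQ)^2\to1$. By the Nevanlinna representation, $2Q'/Q$ and $(FQ)^2$ are Stieltjes transforms of positive measures with these masses. Together with (A) we have:

**(C)** *For $\theta\in\{\frac12,1\}$, every $N$ and every weight, there are a positive measure $\sigma$ of mass $N-1$ and a probability measure $\nu$ such that*
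$$
F(z)=\frac{1}{Q(z)}\left[\int\frac{\nu(dx)}{z-x}\right]^\theta,\qquad \frac{Q'(z)}{Q(z)}=\theta\int\frac{\sigma(dx)}{z-x}. \tag{10}
$$

### 2.5 The electrostatic picture

In (10), $\sigma$ is a quenched distribution of $N-1$ charges, and one further charge is averaged over $\nu$. Let us count the effective charge to the right of a point $x$. For a finitely supported weight, put
$$
\kappa(x)=-\frac1{\pi\theta}\arg F(x+i0),
$$
with the continuous argument fixed by $F\sim z^{-N\theta}$. It equals $N$ to the left of all sites and $0$ to their right. A Stieltjes transform has argument in $[-\pi,0]$, so (10) gives, almost everywhere,
$$
\kappa(x)=\sigma((x,\infty))+\xi(x),\qquad 0\le\xi\le1. \tag{11}
$$
For a quenched spectrum $\kappa$ is a decreasing staircase. Annealing allows it to increase, but never by more than one unit.

The function $\log(z^{N\theta}F)$ has bounded imaginary part and vanishes at infinity. Poisson's formula and (3) therefore give
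$$
\log\big(z^{N\theta}F(z)\big)=\int\frac{k(x)\,dx}{z-x},\qquad \log\mathbb Ee^{itX}=\int\frac{it\,k(x)}{1-itx}\,dx, \tag{12}
$$
where $k=\theta(\kappa-N\mathbf 1_{x<0})$. The second identity extends to $t>0$ by conjugation. Note that $xk(x)\ge0$.

### 2.6 Quaternion models: non-Gaussian potentials with Gaussian elements

For $\theta=2$ each $\gamma_i$ is a sum of two exponential variables. The first equality in (4) thus holds with $n=2N-1$ and every eigenvalue repeated twice. The divided difference is now
$$
\sum_i\frac{d}{dx}\,\frac{\psi(x)}{\prod_{j\ne i}(x-\lambda_j)^2}\bigg|_{x=\lambda_i}.
$$
For a weight with all moments finite, averaging gives
$$
\mathbb E\,\psi^{(2N-1)}(A_{11})=c_w\,\omega_w(\psi,Q),\qquad \omega_w(\psi,\chi)=\int(\psi'\chi-\psi\chi')\,dw, \tag{13}
$$
with $c_w>0$. Here $Q$ is monic of degree $2N-2$ and positive on $\mathbb R$.

By (13), $\omega_w(\psi,Q)=0$ for polynomials $\psi$ of degree at most $2N-2$. No other monic polynomial of degree $2N-2$ has this property. Indeed, on degrees at most $2N-3$ the form $\omega_w$ has Pfaffian $\pm Z_{N-1}/(N-1)!\neq0$, by de Bruijn's formula [15].

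Take $w=e^{-x^2/2}$, for which $A_{11}$ is Gaussian. Integration by parts gives
$$
\omega_w(\psi,Q)=-\int\psi\,G\,dx,\qquad G=\frac{(Q^2w)'}{Q}=(2Q'-xQ)e^{-x^2/2}.
$$
Let $q$ be any real monic polynomial of degree $2N-2$. Since $\int qG=0$, we have $\int_{-\infty}^xqG=r(x)e^{-x^2/2}$ with $r$ a monic polynomial of degree $4N-4$. It depends continuously on $q$ and equals $Q^2$ when $q=Q$. For $q$ near $Q$, both $q$ and $r$ are therefore positive, and
$$
\tilde w=\frac{r}{q^2}\,e^{-x^2/2}
$$
is a weight. It satisfies $(q^2\tilde w)'/q=G$, so $\omega_{\tilde w}(\psi,q)=\omega_w(\psi,Q)$ for all $\psi$.

By the uniqueness just noted, $q$ is the polynomial associated with $\tilde w$. In particular, different $q$ give different models. The choice $\psi=x^{2N-1}$ in (13) shows that $c_{\tilde w}=c_w$, so the two laws of $A_{11}$ agree.

**(D)** *For every $N\ge2$ there is a $(2N-2)$-parameter family of distinct quaternion models, with real-analytic potentials, in which $A_{11}$ has the same Gaussian law.*

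For $N=2$ it includes the weights
$$
\tilde w(x)=\frac{x^4+(1+c)x^2+2-c}{(x^2+c)^2}\,e^{-x^2/2},\qquad 0<c<2 .
$$

## 3 The limit laws of matrix elements

Let $\mathcal L_\theta$ be the set of probability laws that are weak limits of $A_{11}$ along some sequence of models with sizes tending to infinity. The weights are arbitrary, so any centering and scaling is included.

### 3.1 Generating functions and infinite divisibility

We first observe that $\mathcal L_\theta$ is the weak closure of the laws of $X$ in (2), taken over all sizes and all finitely supported weights.

One inclusion follows from $\Gamma/(N\theta)\to1$ and approximation, since a dilated model is again a model. For the other, start from a model of size $n$. Freeze $N-n$ further eigenvalues in $(-N^{-2},N^{-2})$ and multiply the matrix by $N\theta$. Its diagonal element converges in law to $X$. Approximation and a diagonal argument then show that every law in the closure is reached along the full sequence of sizes, even with polynomial potentials.

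Now let $\theta\in\{\frac12,1\}$. With $\varphi(s)=k(1/s)$, Eq. (12) says that the law $\mu$ of $X$ has a characteristic function of the form
$$
\log\hat\mu(t)=ibt-at^2+\int\Big(\frac1{s-it}-\frac1s-\frac{it}{1+s^2}\Big)\varphi(s)\,ds. \tag{14}
$$
In this form we require that $b\in\mathbb R$, that $a\ge0$, and that $M(ds)=\varphi(s)\,ds/[s(1+s^2)]$ is a finite positive measure. Any such law is infinitely divisible, because (14) is the Lévy–Khintchine formula with Lévy density
$$
x\mapsto\int_{\{s:\,sx>0\}}e^{-sx}|\varphi(s)|\,ds. \tag{15}
$$
In particular $\mu$ determines $\varphi$ almost everywhere. By (11) we also have
$$
\varphi=\varphi_0+\varphi_1,\qquad \varphi_0\text{ nondecreasing},\quad\varphi_0(0)=0,\qquad 0\le\varphi_1(s)\,\mathrm{sgn}\,s\le\theta. \tag{16}
$$
For $\theta=1$ the measure $\sigma$ consists of unit masses, so $\varphi_0$ is integer valued.

It remains to see that these properties survive a weak limit $\mu_j\to\mu$. We use a standard compactness argument, as in [12, Lemma 2.3]. Give $M$ an atom of mass $a$ at infinity. For $t\ne0$, Eq. (14) becomes
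$$
\log\hat\mu(t)=ibt+\int_{\mathbb R\cup\{\infty\}}K_t\,dM,\qquad K_t(s)=it\,\frac{1+its}{s-it}.
$$
The kernel is continuous on the circle $\mathbb R\cup\{\infty\}$. It satisfies $K_1\equiv-1$, $K_t(0)=-1$ and $\mathrm{Re}\,K_t\le0$.

The limit $\mu$ is infinitely divisible, so $\hat\mu$ has no zeros and the logarithms converge. Taking $t=1$ shows that $b_j$ and the total mass of $M_j$ converge. Along a subsequence $M_j\to M$ on the circle, and the formula holds for $\mu$. There is no atom at $0$, because $M(\{0\})\le-\log|\hat\mu(t)|\to0$ as $t\to0$.

The bound on the masses and monotonicity make the $\varphi_{0,j}$ locally uniformly bounded. Along a further subsequence they converge pointwise, by Helly's theorem, while the $\varphi_{1,j}$ converge weak-$*$ in $L^\infty$. Thus $M$ has the required density on $\mathbb R$.

**(E)** *Every law in $\mathcal L_{1/2}$ or $\mathcal L_1$ is infinitely divisible and satisfies (14) and (16), with $\varphi_0$ integer valued when $\theta=1$. In particular,*
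$$
\varphi(s)\le\varphi(s')+\theta\qquad\text{for almost all }s<s'. \tag{17}
$$

### 3.2 Diagonal elements in Hermitian models

A smooth density vanishing at infinity is *bell-shaped* if its $j$-th derivative changes sign exactly $j$ times for every $j$. A law is *weakly bell-shaped* if its convolution with every nondegenerate Gaussian is bell-shaped.

Kwaśnicki and Simon proved that the weakly bell-shaped probability laws are exactly the laws (14) for which $\varphi-j$ changes sign at most once for every integer $j$ [12, Theorem 1.3 and Corollary 2.1]. This crossing condition follows from (16) when $\theta=1$ and $\varphi_0$ is integer valued. So (E) gives one inclusion.

Conversely, (B) realizes a bell-shaped density exactly at every size. Since $\mathcal L_1$ is closed, it contains all weakly bell-shaped laws.

**(F)** *The class $\mathcal L_1$ is exactly the class of weakly bell-shaped probability laws.*

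### 3.3 Diagonal elements in real models: prescribing the charge

For $\theta=\frac12$ we have no inversion formula like (7). We shall instead adjust the weights on a grid until $\kappa$ has a prescribed profile. The obstacle is that $\kappa$ drops by one at each site and rises again between sites. We must show that this rise cannot completely screen a frozen charge.

*Screening in a gap.* Consider a finitely supported weight and $n$ eigenvalues. Suppose that an open interval contains no site, and rescale it to $(-1,1)$. We claim that $\kappa$ is nondecreasing there and that
$$
0\le\int_0^1\kappa-\int_{-1}^0\kappa\le\frac{17}{18}. \tag{18}
$$
If $|Y|=n$, then $\kappa$ is constant in the gap, so assume $|Y|>n$. Fix $x_0\in(-1,1)$, put $u_y=w_y(x_0+i0-y)^{-1/2}$, and introduce the polynomial
$$
R(\zeta)=P_n\Big(\Big(u_y\,\frac{\zeta-y}{x_0-y}\Big)_y\Big).
$$
By (8), $F(x_0+i0)$ and $R(x_0)$ are nonzero. Differentiation gives $R'/R=-2F'/F$ at $x_0$, so
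$$
\pi\kappa'(x_0)=\mathrm{Im}\,\frac{R'(x_0)}{R(x_0)}.
$$

To locate the zeros of $R$, let $\alpha=|\arg(1+\zeta)|$ and $\alpha'=|\arg(1-\zeta)|$.

- If $\mathrm{Im}\,\zeta<0$, then $\alpha+\alpha'<\pi$. The variables at sites on the left have arguments in $[-\alpha,0]$, and those on the right have arguments in $[-\frac\pi2,-\frac\pi2+\alpha']$.
- If $\mathrm{Im}\,\zeta\ge0$ and $|\zeta|<1$, then $\alpha+\alpha'<\frac\pi2$. All the arguments lie in $[-\frac\pi2-\alpha',\alpha]$.

In both cases the total spread is less than $\pi$, so $R(\zeta)\ne0$ by (8). Every zero $r$ of $R$ therefore has $\mathrm{Im}\,r\ge0$ and $|r|\ge1$. For $x\in(-1,1)$ we obtain
$$
\eta(x):=\mathrm{Im}\frac{R'(x)}{R(x)}=\sum_r\frac{\mathrm{Im}\,r}{|x-r|^2}\ge0,
$$
and in particular $\kappa'(x_0)\ge0$.

Apply the second part of (9), at size $n+1$, to the variables $u_y/|x_0-y|$. It shows that $R(x)$ stays in a fixed sector of opening $\pi/2$ for $x\in(-1,1)$. Hence $\int_{-1}^1\eta\le\pi/2$. For $x,x_0\in[-\frac12,\frac12]$ we have $|x-r|\le3|x_0-r|$, so $\eta(x_0)\le9\eta(x)$. Integrating over $x$ gives $\kappa'\le9/2$ on $[-\frac12,\frac12]$.

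By (11) we also have $\int_{-1}^1\kappa'\le1$. The difference in (18) is thus
$$
\int_{-1}^1(1-|x|)\,\kappa'(x)\,dx\le\frac89+\frac92\int_{-1/9}^{1/9}\Big(\frac19-|x|\Big)dx=\frac{17}{18}.
$$

*Adjusting the weights.* Let $\tau$ be a positive measure with bounded density and compact support in $(-\ell,\ell)\setminus\{0\}$. Our target is the law with
$$
\log\hat\mu(t)=-\frac12\int\log(1-itx)\,\tau(dx)=\int\frac{it\,k_\tau(x)}{1-itx}\,dx. \tag{19}
$$
Here $2k_\tau(x)$ equals $\tau((x,\infty))$ for $x>0$ and $-\tau((-\infty,x))$ for $x<0$.

For a mesh $\delta$, let $J=\{j\in\mathbb Z:2\le|j|\le\lceil\ell/\delta\rceil\}$. Let $\tau_j$ be the $\tau$-mass within distance $\delta/2$ of $j\delta$. For small $\delta$, all $\tau_j\le1/18$, and $\tau_j=0$ outside $J$.

Take $N=|J|$ eigenvalues. Place a reservoir of $N$ sites of weight one in $(-\delta/N,\delta/N)$. For $j\in J$, give the site $j\delta$ the weight $c_j/(1-c_j)$, with $0<c_j<1$. A configuration $S$ has probability proportional to
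$$
|\Delta(S)|\prod_{j\in J:\,j\delta\in S}c_j\prod_{j\in J:\,j\delta\notin S}(1-c_j).
$$
This law extends continuously to the closed cube $[0,1]^J$, because any set of grid sites can be completed to $N$ sites from the reservoir. Since $0\le\kappa\le N$ and (12) determines $\kappa$ from $F$, the function $\kappa$ also extends, continuously in the weak-$*$ topology. Equation (12) and monotonicity in gaps persist on the closed cube.

Let $\bar\kappa_j$ be the mean of $\kappa$ on $(j\delta,(j+1)\delta)$, and put $d_j(c)=\bar\kappa_{j-1}-\bar\kappa_j$. These functions are continuous on the cube. We evaluate $d_j$ on two opposite faces, where by continuity we may take the other coordinates in $(0,1)$.

- If $c_j=0$, there is no site in $((j-1)\delta,(j+1)\delta)$. Then (18) gives $d_j\le0\le\tau_j$.
- If $c_j=1$, an eigenvalue is frozen at $j\delta$. Then $\kappa=\mathbf 1_{x<j\delta}+\kappa^\circ$, where $\kappa^\circ$ belongs to the model of size $N-1$ with weights $w_y|y-j\delta|$ on the other sites. Now (18) gives $d_j\ge1/18\ge\tau_j$.

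The Poincaré–Miranda theorem states that continuous functions with these signs on opposite faces of a cube have a common zero. So there is a point $c$ at which $d_j=\tau_j$ for all $j\in J$.

Sum these equations from the two ends of the grid, beyond which $\kappa$ equals $0$ and $N$. On every cell outside $(-\delta,\delta)$, the mean of $k$ is then the value of $k_\tau$ at the midpoint. Also, $k$ has constant sign on each cell.

Near the origin, monotonicity on the gaps $\delta/N<|x|<2\delta$ gives $|k|\le\tau(\mathbb R)/2$ for $\delta/N<|x|<\delta$. Since $|k|\le N/2$ everywhere, we have $\int_{-\delta}^\delta|k|\le\delta(1+\tau(\mathbb R))$. Therefore the second integral in (12) converges to (19) as $\delta\to0$.

Each point of the cube gives a law of $X$ in the closed set $\mathcal L_{1/2}$, so the law (19) belongs to $\mathcal L_{1/2}$. Concentrating $\tau$ at finitely many points gives every real linear combination of independent gamma variables of arbitrary shapes. Their weak closure is Thorin's class of *extended generalized gamma convolutions*, which consists of the laws (14) with $\varphi$ nondecreasing [17, Chapter 7].

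Finally, the convolution power $\mu^{*m}$ has the function $m\varphi$. If (17) holds for all these powers, then $\varphi$ is nondecreasing up to a null set. With (F), we conclude:

**(G)** *Every extended generalized gamma convolution belongs to both $\mathcal L_{1/2}$ and $\mathcal L_1$. In either class, these are exactly the laws all of whose convolution powers remain in the class.*

### 3.4 Off-diagonal elements

Let $\theta\in\{\frac12,1\}$. Take two independent isotropic Gaussian vectors $g,g'$, real or complex as appropriate, normalized so that $|g_i|^2$ has the law of $\gamma_i$. The variable $W=g'^\dagger Ag$ has the law of $\sqrt T\,g_1'$, where $T=\sum_i\gamma_i\lambda_i^2$ is independent of $g_1'$. It is thus a Brownian motion evaluated at an independent time $T$, and it is infinitely divisible if $T$ is.

For a finitely supported weight,
$$
L(\zeta):=\mathbb Ee^{-\zeta T}=\frac{P_N(u)}{P_N(w)},\qquad u_y=w_y(1+\zeta y^2)^{-\theta},
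$$
and the right side is holomorphic off $(-\infty,0]$. For $\mathrm{Im}\,\zeta>0$ or $\zeta>0$, let $C\subset\{-\pi<\arg\le0\}\cup\{0\}$ be the smallest convex sector containing $1$ and all the $u_y$. By (8), the monic polynomial $v\mapsto P_N(u+vw)/P_N(w)$ has all its zeros in $-C\setminus\{0\}$. Consequently $L=\prod_{j=1}^Nr_j$ with $r_j\in C\setminus\{0\}$.

The sum of the principal logarithms of the $r_j$ is a continuous logarithm of $L$. It is real for $\zeta>0$ and has nonpositive imaginary part for $\mathrm{Im}\,\zeta>0$. Hence $-\log L$ is nonnegative on $(0,\infty)$ and maps the upper half-plane holomorphically into its closure. Such a function is a complete Bernstein function [18, Theorem 6.2], so $T$ is infinitely divisible. By approximation, $W$ is infinitely divisible for every weight.

By rotational invariance, $W$ also has the law of
$$
\|g\|\,\big(\overline{g_1'}\,A_{11}+\|g'_\perp\|\,A_{21}\big),\qquad g'_\perp=(g_2',\dots,g_N').
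$$
Dividing by $N\theta$ and using the law of large numbers, we obtain:

**(H)** *In a sequence of real or Hermitian models with $A_{11}/\sqrt N\to0$ in probability, every limit law of $A_{12}$ is infinitely divisible.*

### 3.5 Applications

*Allowed laws.* Stable laws have nondecreasing $\varphi$, so each is a limit of real models with polynomial potentials. Their densities are bell-shaped [11]. By (B), each nondegenerate stable law is therefore the exact law of $A_{11}$ in a Hermitian model of any size. For the Cauchy law, (7) returns the familiar weight $(1+x^2)^{-N}$.

*Forbidden laws.* Let $\theta\le1$. If $\varphi\neq0$, the Lévy density (15) decays at most exponentially on one side, so some exponential moment of $\mu$ is infinite [19, Theorem 25.3]. A limit law with all exponential moments finite is thus Gaussian or a point mass. No choice of potentials gives a uniform law, a Poisson law, or a density proportional to $e^{-x^4}$. The quartic tails found in [1] for large deviations can never appear in a limit law.

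*Real and Hermitian limits differ.* Take one eigenvalue on the sites $1,2$. Then $\kappa$ rises from $0$ to $1$ between them, so the constant $\theta$ in (17) cannot be improved. For $\theta=1$, this gives a law in $\mathcal L_1\setminus\mathcal L_{1/2}$.

Now take two real eigenvalues on the sites $1,2,3,4$. Near $y=2$ and $y=3$, the function $F$ is asymptotic to $(z-y)^{-1/2}$ times a number in the open fourth quadrant. Freeze a third eigenvalue at $5$. At each of these two sites, $\kappa$ then jumps from a value in $(2,3)$ to a value in $(1,2)$. So $\varphi-1$ changes sign at least three times, and the law lies in $\mathcal L_{1/2}\setminus\mathcal L_1$.

*Quaternion limits need not be infinitely divisible.* Take $\theta=2$ and one eigenvalue equal to $\pm1$ with equal probabilities. The law of $X$ belongs to $\mathcal L_2$ by the first observation of Section 3.1. Its characteristic function $(1-t^2)/(1+t^2)^2$ vanishes at $t=1$, which is impossible for an infinitely divisible law.

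## 4 Conclusions

In real and Hermitian matrix models, the spherical spin sees the annealed spectrum as $N-1$ quenched charges and one annealed charge. This holds at every size and for every potential, and it forces the limit laws of the elements to be infinitely divisible. The quaternion examples show that the trace form of the action is not sufficient for this: the symmetry class matters too.

For Hermitian matrices the classification of the diagonal limit laws is complete. For real matrices, a nondecreasing $\varphi$ is always possible, and a decrease of more than $\frac12$ never is. We have not determined the exact class between these two conditions, nor whether the law of one element determines the potential of a real model.
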